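# Hardness of Linear Programming with Preprocessing, without PCPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalai, Raz and Regev proved that approximating the value of a linear program is P-hard under polylog-space reductions, even when the polyhedron is fixed in advance and the variables and the objective function are non-negative. Their proof rests on the no-signaling multi-prover interactive proofs of Kalai, Raz and Rothblum.

We give a direct proof of the same theorem. For each constant $k$ we construct a fixed family of polyhedra, of quasi-polynomial size, over which it is P-hard under $O(\log^{k+1} n)$-space reductions to tell value $1$ from value below $2^{-\log^k n}$. Here $n$ is the length of the instance being reduced. Each polyhedron is the unit cube cut by three kinds of inequalities, and the analysis consists of two telescoping sums. The key algebraic fact is that two distinct affine functions of one variable agree on at most one point.

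We also give a short proof of their result that the exact problem, with a fixed polyhedron and an objective function of arbitrary signs, is P-hard under log-space reductions.

**Keywords:** Linear programming, preprocessing, P-hardness of approximation, multilinear extension

## 1. INTRODUCTION

A linear program asks for the maximum of a linear function $c\cdot x$ over a polyhedron $H=\{x : Ax\le b\}$. In Linear Programming *with preprocessing*, the polyhedron is known ahead of time and may be studied with unlimited resources, and the input is $c$ alone. The program is *semi-positive* if $c\ge 0$ and $H$ lies in the non-negative orthant. The subject of this paper is the space needed to approximate the value of such a program.

### 1.1 The Space Complexity of Linear Programming with Preprocessing

When the polyhedron is part of the input, the problem is P-hard to solve, by Dobkin, Lipton and Reiss [5], and to approximate, by Serna [14] (see also Feige and Kilian [6]). In the other direction, Luby and Nisan [12] showed that polylogarithmic space suffices for approximation when $A,b,c,x$ are all non-negative.

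Kalai, Raz and Regev [10] proved two hardness results for fixed polyhedra. The first concerns the exact problem and has an elementary proof. The second and deeper one gives a gap of $1$ versus $2^{-\mathrm{polylog}(n)}$ for semi-positive programs. It is deduced from the theorem of Kalai, Raz and Rothblum [11] that P has multi-prover proofs with polylogarithmic communication that are sound against no-signaling provers. Nearly all of the work lies in that theorem, which requires a long analysis of a PCP, including its low-degree tests and sum-checks, against such provers.

No-signaling PCPs have since been revisited. Variants suited to delegation appear in [2, 7]. The constructions of [3] and (under a hypothesis) [8] have exponential length, so they lead to linear programs that are too large for this purpose. We know of no earlier proof of the semi-positive result that avoids no-signaling PCPs.

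### 1.2 Our Results

We reprove both theorems of [10], keeping their numbers. Our main contribution is the proof of Theorem 3, the semi-positive result. The only outside results we use are the textbook simulation of Turing machines by circuits and Bertrand's postulate.

The saving comes from one observation. A verifier can inspect only a few relations, so it needs tests from which the others can be inferred. A polyhedron can simply list quasi-polynomially many inequalities, all of which then hold exactly. We write down the inequalities that the soundness argument needs, and check that honest computations satisfy them. Our polyhedron therefore differs from the no-signaling polytope used in the proof in [10], and we do not reprove the theorem of [11].

Several ideas are borrowed. From [11] we take the idea of following the low-degree extensions of the intermediate states of a computation at random points, so that errors do not grow exponentially with depth. Kalai and Paneth [9] similarly follow a cryptographic digest of the memory, one step at a time. Updating a single evaluation of an extension is a standard tool in streaming (e.g., [4]). Randomizing one coordinate at a time is the argument behind the sum-check protocol [13], and variables that stand for conjunctions are in the spirit of Sherali and Adams [15]. Our proof of Theorem 1 is the penalty argument of [10], applied to the input wires alone. Footnote 2 of [10] already points toward such a shortcut.

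### 1.3 Organization of the Paper

Section 2 sets up a universal circuit and treats the exact problem. Section 3 proves the main theorem, and needs only Section 2.1.

Logarithms are to base 2. As usual, a *polynomial runtime* is a polynomially bounded, log-space computable time bound $t=t(n)\ge n$.

## 2. A PENALTY-BASED APPROACH

**Theorem 1** ([10]). *There is a family of polyhedra $\{H_t\}_{t\in\mathbb N}$ with the following property. If a language $L$ is decided by a Turing machine with polynomial runtime $t(n)$, then a log-space reduction maps each $x^*\in\{0,1\}^n$ to a linear program over $H_{t(n)}$ whose value is $1$ if $x^*\in L$ and $0$ otherwise.*

*High-level idea.* We use the linear program of [5] for a universal circuit, leaving its input free. The objective function charges heavily for any departure from the intended input.

### 2.1 A Universal Circuit

All circuits consist of NAND gates of fan-in two. We use the following standard simulation [1, Theorem 6.6 and Remark 6.7]: if $L$ has polynomial runtime $t(n)$, then a circuit of size $O(t(n)^2)$ deciding $L$ on inputs of length $n$ can be printed in space $O(\log n)$. The next lemma is a folklore consequence.

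**Lemma 2.** *There are circuits $\{U_t\}_{t\in\mathbb N}$, of size $\mathrm{poly}(t)$ and printable in space $O(\log t)$, such that every language $L$ with polynomial runtime $t(n)$ has a log-space map $x^*\mapsto z$ satisfying $U_{t(|x^*|)}(z)=1$ if and only if $x^*\in L$.*

*Proof.* Let $s=t^3+2$. The circuit $U_t$ reads bits $z_{ij}$ for $1\le j<i\le s$, computes in turn
$$\nu_i=\bigvee_{j<i}\,(z_{ij}\wedge\neg \nu_j),\qquad i=1,\dots,s,$$
and outputs $\nu_s$. Thus node $i$ is the NAND of the earlier nodes selected by row $i$ of $z$. Selecting nothing gives the constant $0$, and selecting node $1$ gives the constant $1$. Hence $z$ can describe, on the last nodes, any circuit with fewer than $s$ wires together with an assignment to its inputs.

For all but finitely many $n$, the circuit for $L$ is this small, and we let $z$ describe it with the input $x^*$. For the finitely many remaining instances, we let $z$ describe the correct answer as a constant. ∎

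**Notation for $U_t$.** We number the wires $1,\dots,N$ so that $1,\dots,\ell$ are the inputs, $N>\ell$ is the output, and each wire $i>\ell$ leaves a gate whose input wires $u,v$ are smaller than $i$. Given $z$, let $w_1,\dots,w_N\in\{0,1\}$ be the wire values. So $(w_1,\dots,w_\ell)=z$, each gate satisfies $w_i=1-w_uw_v$, and $w_N=U_t(z)$.

### 2.2 Proof of Theorem 1

*Proof.* The polyhedron $H_t$ has variables $x_0,\dots,x_N\in[0,1]$. We require $x_0=1$ and, for each gate $i$ with inputs $u,v$,
$$x_i\ge 1-x_u,\qquad x_i\ge 1-x_v,\qquad x_i\le 2-x_u-x_v .$$
Given $x^*$, take $z$ from Lemma 2. The objective function is
$$x_N-2^N\Delta,\qquad\text{where}\quad \Delta=\sum_{i\le \ell:\ z_i=0}x_i+\sum_{i\le \ell:\ z_i=1}(x_0-x_i).$$
Each coefficient is an $O(\log n)$-bit integer followed by at most $N$ zeros, so the program can be printed in log-space.

The point $(1,w_1,\dots,w_N)$ is feasible and has value $w_N$. Now take any feasible $x$ and put $e_i=|x_i-w_i|$, so that $\Delta=e_1+\dots+e_\ell$. Every gate satisfies $e_i\le e_u+e_v$. This is the third inequality if $w_u=w_v=1$, and follows from one of the first two otherwise. By induction $e_i\le 2^i\Delta$, so $x_N-2^N\Delta\le w_N$. The value of the program is therefore $w_N$. ∎

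## 3. A FINGERPRINT-BASED APPROACH

We now turn to semi-positive programs, where the objective function cannot impose a penalty.

**Theorem 3** ([10], with explicit exponents). *For every integer $k\ge1$ there is a family of polyhedra $\{H_t\}_{t\in\mathbb N}$, each contained in the non-negative orthant, with the following property. If a language $L$ is decided by a Turing machine with polynomial runtime $t(n)$, then there is a reduction, running in space $O(\log^{k+1}n)$ and time $2^{O(\log^{k+1}n)}$, that on input $x^*\in\{0,1\}^n$ prints the inequalities of $H_{t(n)}$ and a vector $c\ge0$ such that:*

1. *if $x^*\in L$, then $\max\{c\cdot x: x\in H_{t(n)}\}=1$;*
2. *if $x^*\notin L$, then $\max\{c\cdot x: x\in H_{t(n)}\}<2^{-\log^k n}$.*

*High-level idea.* Picture a feasible point as a random computation, which may differ from the true one. Summarize its first $i$ wires by a fingerprint, namely their multilinear extension at a random point. The objective function is the probability that the fingerprint of the input is right and the output is $1$.

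A right fingerprint rarely coexists with a wrong value on any given wire that it covers. If the fingerprint and both inputs of the next gate are right, then the next fingerprint is right too. So each gate costs only a small *additive* error, and the last fingerprint vouches for the output.

This reasoning involves only events of the form "this fingerprint is right and that wire is wrong". The polyhedron does not know the right values, so it has a variable for every guess at them.

### 3.1 Preliminaries

#### 3.1.1 Notation

Fix $t$ and the circuit $U_t$ of Section 2.1. Let $m=\lceil\log N\rceil$, and label wire $j\in[N]$ by the binary representation $\langle j\rangle\in\{0,1\}^m$ of $j-1$. Let $q$ be the least prime with
$$q\ \ge\ 2Nm\cdot 2^{\lceil\log t\rceil^k},$$
and let $\mathbb F$ be the field of integers modulo $q$. By Bertrand's postulate, $\log q=O(\log^k t)$.

A *line* is a set of $q$ points of $\mathbb F^m$ obtained by fixing all coordinates but one, say the $h$-th. A function on this line is *affine* if it has the form $r\mapsto\lambda r_h+\mu$ with $\lambda,\mu\in\mathbb F$. Two distinct affine functions on a line agree on at most one point. We write $\mathbb E$ for a uniform average of real numbers.

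#### 3.1.2 Fingerprints

For $j\in[N]$ and $r\in\mathbb F^m$, let
$$\chi_j(r)=\prod_{h:\ \langle j\rangle_h=1}r_h\prod_{h:\ \langle j\rangle_h=0}(1-r_h).$$
This polynomial is $1$ at $\langle j\rangle$ and $0$ on the rest of $\{0,1\}^m$. Given an input $z$ with wire values $w_1,\dots,w_N$, define $f_i:\mathbb F^m\to\mathbb F$ by
$$f_i(r)=\sum_{j\le i}w_j\,\chi_j(r),\qquad \ell\le i\le N .$$
Note that $f_\ell$ involves only the bits of $z$. Three facts are immediate.

- **(F1)** $f_i(\langle j\rangle)=w_j$ for $j\le i$.
- **(F2)** $f_i$ is affine on every line.
- **(F3)** $f_i(r)=f_{i-1}(r)+(1-w_uw_v)\chi_i(r)$ for each gate $i$ with inputs $u,v$.

### 3.2 Proof of Theorem 3

*Proof.* **The polyhedron.** For all $\ell\le i\le N$, $r\in\mathbb F^m$, $a\in\mathbb F$, $j\in[N]$ and $\beta\in\{0,1\}$, there is a real variable
$$x_i(r,a;\,j,\beta)\in[0,1],$$
which stands for the event "$f_i(r)=a$ and $w_j\ne\beta$". The polyhedron $H_t$ is defined by three kinds of constraints, one for each of the facts above.

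1. For all $i$, all $j\le i$ and all $\beta$,
$$x_i(\langle j\rangle,\beta;\,j,\beta)\le 0. \tag{1}$$

2. For all $i,j,\beta$, every line $\Lambda$, every affine function $g$ on $\Lambda$ and every $r\in\Lambda$,
$$\mathop{\mathbb E}_{r'\in\Lambda}\ x_i(r',g(r');\,j,\beta)\ \le\ x_i(r,g(r);\,j,\beta)+\frac1q. \tag{2}$$

3. For every gate $i$ with inputs $u,v$, all $r,a$ and all $\beta,\gamma\in\{0,1\}$, writing $a'=a+(1-\beta\gamma)\chi_i(r)$,
$$x_{i-1}(r,a;\,N,0)\ \le\ x_i(r,a';\,N,0)+x_{i-1}(r,a;\,u,\beta)+x_{i-1}(r,a;\,v,\gamma). \tag{3}$$

These constraints depend only on $t$ and the constant $k$.

**The objective function.** Given $x^*$, let $t=t(n)$ and take $z$ from Lemma 2. From now on $w_j$ and $f_i$ refer to this $z$. The objective function is
$$c\cdot x=\mathop{\mathbb E}_{r\in\mathbb F^m}\ x_\ell(r,f_\ell(r);\,N,0).$$
Clearly $c\ge0$, and $c\cdot x\le1$ on $H_t$.

**Completeness.** Set $x_i(r,a;j,\beta)$ to $1$ if $f_i(r)=a$ and $w_j\neq\beta$, and to $0$ otherwise. We check that this point lies in $H_t$.

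1. Constraint (1) holds by (F1).
2. In (2), if $w_j=\beta$ then the left side is $0$. If $w_j\ne\beta$ and $g(r)=f_i(r)$, then the right side exceeds $1$. If $g(r)\ne f_i(r)$, then by (F2) the functions $g$ and $f_i$ agree on at most one point of $\Lambda$, so the left side is at most $1/q$.
3. Constraint (3) could fail only if its left side is $1$ and its last two terms are $0$. In that case $f_{i-1}(r)=a$, $w_N\ne0$, $w_u=\beta$ and $w_v=\gamma$. Then $f_i(r)=a'$ by (F3), so the first term on the right is $1$.

This point has objective value $w_N$. Hence $H_t$ is non-empty, and the maximum is $1$ when $x^*\in L$.

**Soundness.** Suppose that $x^*\notin L$, so $w_N=0$, and let $x$ be any point of $H_t$. We look only at the coordinates indexed by the true values:
$$e_i(r,j)=x_i(r,f_i(r);\,j,w_j),\qquad \bar e_i(j)=\mathop{\mathbb E}_{r\in\mathbb F^m}e_i(r,j).$$
Since $w_N=0$, we have $c\cdot x=\bar e_\ell(N)$.

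We first show that
$$\bar e_i(j)\le \frac mq\qquad\text{whenever } j\le i. \tag{4}$$
Start at $r^{(0)}=\langle j\rangle$. For $h=1,\dots,m$, obtain $r^{(h)}$ from $r^{(h-1)}$ by replacing its $h$-th coordinate with a fresh uniform element of $\mathbb F$. By (1) and (F1), $e_i(r^{(0)},j)=0$. Given $r^{(h-1)}$, the point $r^{(h)}$ is uniform on a line $\Lambda$ through $r^{(h-1)}$. By (F2) we may apply (2) with $g=f_i|_\Lambda$, and averaging over $r^{(h-1)}$ gives
$$\mathbb E\,e_i(r^{(h)},j)\ \le\ \mathbb E\,e_i(r^{(h-1)},j)+\frac1q .$$
Summing over $h$ proves (4), because $r^{(m)}$ is uniform in $\mathbb F^m$.

Next, let $i$ be a gate with inputs $u,v$. Apply (3) with $a=f_{i-1}(r)$, $\beta=w_u$ and $\gamma=w_v$. By (F3) we have $a'=f_i(r)$, and since $w_N=0$ the constraint reads
$$e_{i-1}(r,N)\ \le\ e_i(r,N)+e_{i-1}(r,u)+e_{i-1}(r,v).$$
Average over $r$. As $u,v\le i-1$, inequality (4) bounds the last two terms, and
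$$\bar e_{i-1}(N)\ \le\ \bar e_i(N)+\frac{2m}q .$$
Sum over $i=\ell+1,\dots,N$, and use (4) once more for $\bar e_N(N)$:
$$c\cdot x=\bar e_\ell(N)\ \le\ \frac mq+(N-\ell)\,\frac{2m}q\ <\ \frac{2Nm}{q}\ \le\ 2^{-\log^k n}.$$

**The complexity of the reduction.** The prime $q$ is found by trial division in space $O(\log q)$. A line is specified by a point and a direction, and an affine function by two field elements. So every variable and every constraint has a name of $O(m\log q)=O(\log^{k+1}n)$ bits. The reduction runs through these names and prints the corresponding coefficients.

For the constraints it needs the gates of $U_t$ and the values $g(r)$ and $\chi_i(r)$. For the objective function, whose coefficients are $0$ or $q^{-m}$, it needs $f_\ell(r)=\sum_{j\le\ell}z_j\chi_j(r)$. These field elements are computed by running sums and products, and the gates and the bits of $z$ are recomputed on demand by Lemma 2. The total space is $O(\log^{k+1}n)$. The running time, and with it the size of the program, is therefore $2^{O(\log^{k+1}n)}$. ∎

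## 4. REFERENCES

[1] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

[2] Z. Brakerski, J. Holmgren, and Y. T. Kalai. Non-interactive RAM and batch NP delegation from any PIR. ECCC TR16-077, 2016.

[3] A. Chiesa, P. Manohar, and I. Shinkar. Probabilistic checking against non-signaling strategies from linearity testing. ECCC TR18-123, 2018.

[4] G. Cormode, J. Thaler, and K. Yi. Verifying computations with streaming interactive proofs. *Proc. VLDB Endowment*, 5(1):25–36, 2011.

[5] D. P. Dobkin, R. J. Lipton, and S. P. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 8(2):96–97, 1979.

[6] U. Feige and J. Kilian. Making games short. In *STOC*, pages 506–516, 1997.

[7] J. Holmgren and R. D. Rothblum. Delegating computations with (almost) minimal time and space overhead. ECCC TR18-161, 2018.

[8] M. M. Jahanara, S. Koroth, and I. Shinkar. Toward probabilistic checking against non-signaling strategies with constant locality. arXiv:2009.04892, 2020.

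[9] Y. T. Kalai and O. Paneth. Delegating RAM computations. Cryptology ePrint Archive, Paper 2015/957, 2015.

[10] Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *ITCS*, 2016.

[11] Y. T. Kalai, R. Raz, and R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *STOC*, pages 485–494, 2014. Full version: ECCC TR13-183.

[12] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, pages 448–457, 1993.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4):859–868, 1992.

[14] M. J. Serna. Approximating linear programming is log-space complete for P. *Inf. Process. Lett.*, 37(4):233–236, 1991.

[15] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3):411–430, 1990.
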